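# Approximation of every order by neural network iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We apply quasi-interpolation neural network operators repeatedly to their own error, with steeper and more numerous neurons in the later stages. One explicit schedule gives linear operators $A_n$, built from point values and $O(n^N)$ neurons, such that

$$\|A_nf-f\|_\infty\le C_r\left(\omega_r(f,1/n)+n^{-r}\|f\|_\infty\right)$$

for all $r$ at once. This holds on a box or a bounded Lipschitz domain in $\mathbb R^N$, boundary included, for quasi-uniform nodes. The neurons may be those of the logistic or hyperbolic tangent operators, with the activation flattened in the early stages. They may also come from any positive definite bell function that is Gevrey smooth and decays exponentially with its derivatives. For a fixed bell function, positive definiteness cannot be dropped. On $\mathbb R^N$, with Gaussian neurons and an evenly spread sequence of nodes, the same inequality holds after a single pass, in which each output weight is the current error at the centre of the neuron. We also prove pointwise, fractional and simultaneous estimates, and a converse theorem for every order of smoothness.

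**2020 AMS Mathematics Subject Classification:** 41A17, 41A25, 41A27, 41A30, 41A35.

**Keywords and Phrases:** neural network iterates, multilevel quasi-interpolation, saturation, Jackson type inequality, Caputo fractional derivative.

## 1 Introduction

Cardaliaguet and Euvrard [7] built networks whose output weights are samples of the function under approximation, and Anastassiou made this theory quantitative. For the logistic and hyperbolic tangent operators he studied iterates [3], fractional smoothness [4] and Voronovskaya expansions [5]. For recent work on iterates see [1].

Two questions run through these articles: whether repetition improves accuracy, and whether more smoothness gives a higher rate. In [3] a composition $L_{m_r}\cdots L_{m_1}$, with $m_1\le\dots\le m_r$, receives only the rate of its coarsest factor. In [4], [5] the high rates hold at points where the lower derivatives of $f$ vanish. Elsewhere the moments $L_n((\cdot-x)^j)(x)$ stand in the way. Indeed, positive operators that see only the values $f(k/n)$ cannot approximate all quadratics with error $o(n^{-2})$.

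We answer both questions affirmatively, for all orders, by giving each cycle the current error:

$$u_0=0,\qquad u_j=u_{j-1}+L_j(f-u_{j-1}).\tag{1}$$

For instance, let $\Omega$ be a box, let $\sigma(x)$ be $1/(1+e^{-x})$ or $(1+\tanh x)/2$, and put

$$\Phi_\lambda(x)=\prod_{i=1}^N\frac{\sigma(\lambda(x_i+1))-\sigma(\lambda(x_i-1))}2,\qquad G_{\nu,\lambda}f(x)=\sum_{l\in\mathbb Z^N,\ l/\nu\in\Omega}f\left(\frac l\nu\right)\Phi_\lambda(\nu x-l).$$

Here $G_{n,1}$ is the box operator of [3] without its denominator. On the boundary it does not even converge to the identity. Yet

$$A_n=I-(I-G_{n,1})(I-G_{n/4,1/2})^2(I-G_{n/1024,1/4})^{16}\cdots,\tag{2}$$

with the finitely many factors specified in Example 4, satisfies Jackson's inequality of every order. It uses the same samples as $G_{n,1}$ and a comparable number of neurons. It involves no matrix inversion, polynomial correction, extension of $f$ or boundary rule.

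The scheme (1) is old. With equal $L_j$ it gives the Boolean iterates of [19], and in meteorology it is the successive correction method [6]. With shrinking kernels it is the multilevel method of Floater and Iske [11]. Wendland [23] analysed that method for interpolation with kernels of finite smoothness. For quasi-interpolation, Hubbert and Levesley studied the periodic Gaussian scheme [14] and its version without sampling [15]; see also [12], [21]. In [21] it is asked whether a non-convergent rule can be made convergent in this way, and a convergent one improved.

Networks of optimal order for a prescribed smoothness are known from other constructions, through polynomials [18] or wavelets [13]. Higher order operators have also been obtained by cancelling finitely many moments [10], [17]. What is new here, to our knowledge, is that (1) alone cancels all the moments, up to $O(n^{-s})$ for every $s$. It does so stably, locally, up to the boundary and with the optimal number of samples.

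Several ideas in the proofs are borrowed. We use the classical energy identity of the Gauss–Seidel method and the weights of Combes and Thomas [9]. We pass between levels by a sampling inequality in the manner of [20], [23], and oversample the coarse levels as in [13]. The single pass of Definition 5 is a version of the potential function method [2]; for varying widths see [8].

As in [3], the neurons of $G_{\nu,\lambda}$ are products when $N>1$. When $N=1$, the function $A_nf$ from (2) is a network $\sum_jc_j\sigma(a_jx+d_j)$ with one hidden layer, $O(n)$ terms and $1\le a_j\le n$.

## 2 Basics

Throughout, $\Omega$ is $\mathbb R^N$ or the closure of a bounded Lipschitz domain, and functions are real valued. We write $\hat g(\xi)=\int g(x)e^{-2\pi ix\cdot\xi}dx$, and call the support of $\hat g$ the spectrum of $g$. For a polynomial $P$ put $\|P\|_x=\max_\alpha|\partial^\alpha P(x)|$. As usual,

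$$\omega_r(f,\delta)=\sup\{|\Delta_h^rf(x)|:\ |h|\le\delta,\ [x,x+rh]\subset\Omega\}.$$

We need

**Definition 1** *Linear operators $A_n$, $n\ge n_0$, are of infinite order if for all $s>0$, $r\in\mathbb N$ and multi-indices $\alpha$ there is $C$ such that*

$$|\partial^\alpha A_nf(x)|\le Cn^{|\alpha|}\sup_{y\in\Omega}\frac{|f(y)|}{(1+n|x-y|)^s},\tag{3}$$

$$|\partial^\alpha(A_nP-P)(x)|\le Cn^{-s}\|P\|_x.\tag{4}$$

*Here $n\ge n_0$ and $x\in\Omega$ are arbitrary, $f$ is any continuous function of polynomial growth, and $\deg P\le r$.*

**I) Bounded domains.** Fix a small $a\in(0,1)$.

**Assumption 2** *The functions $b_0,b_1,\dots$ are smooth and even on $\mathbb R^N$ and, uniformly in $k$,*

$$|\partial^\alpha b_k(x)|\le C_\alpha e^{-a|x|},\qquad|\hat b_k(\xi)|\le Ce^{-a|\xi|^a},\tag{5}$$

$$b_k(0)\ge a,\qquad\hat b_k(\xi)\ge a\ \text{ for }|\xi|\le a,\qquad\hat b_k(\xi)\ge0\ \text{ for }|\xi|\le a2^k.\tag{6}$$

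**Definition 3** *Let $\Omega$ be bounded. Put*

$$m_k=n2^{-3k^2},\qquad h_k=2^{-k}/m_k,\qquad p_k=2^{k^2},\qquad B_k(x)=b_k(m_kx),$$

*and let $\kappa$ be the largest $k$ with $m_k\ge1$. For $0\le k\le\kappa$, choose an $ah_k$-separated set of nodes $X_k\subset\Omega$ such that each point of $\Omega$ is within $h_k/a$ of a node.*

*Divide $X_k$ into groups, taken in any order. More than one group is allowed only if $\hat b_k\ge0$ everywhere. To each group $Y$ corresponds the cycle*

$$L_Yg=\sum_{y\in Y}w_yg(y)B_k(\cdot-y),\quad\text{where}\quad w_y\ge a2^{-kN},\quad w_y\sum_{z\in Y}|B_k(y-z)|\le\frac32.\tag{7}$$

*A sweep $T_k$ applies the operators $I-L_Y$ in turn, and stage $k$ is $R_k=T_k^{p_k}$. Finally,*

$$\Pi_{-1}=I,\qquad\Pi_k=R_0R_1\cdots R_k,\qquad A_n=I-\Pi_\kappa.$$

Thus $A_nf$ is the result of (1), run from stage $\kappa$ down to stage $0$. Even with repetitions counted, the number of neurons is

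$$\sum_kp_k\,\#X_k\le Cn^N\sum_k2^{k-2k^2}\le Cn^N.$$

**Example 4** i) *Sigmoidal operators.* Let $\Omega$ be a box and $n$ large. Let $b_k(x)$ be the mean of $\prod_i\sigma'(u_i)$ over $u\in x+[-2^{-k},2^{-k}]^N$. Then

$$\hat b_k(\xi)=\prod_i\widehat{\sigma'}(\xi_i)\,\frac{\sin(2\pi2^{-k}\xi_i)}{2\pi2^{-k}\xi_i}.$$

Here $\widehat{\sigma'}(\xi)=t/\sinh t$, with $t=2\pi^2\xi$ for the logistic function and $t=\pi^2\xi$ for the hyperbolic tangent. So Assumption 2 holds. Take $X_k=h_k\mathbb Z^N\cap\Omega$ as a single group, and $w_y=2^{-kN}$. Since $\sum_l\Phi_\lambda(x-l)=1$, condition (7) holds, and

$$R_k=\left(I-G_{1/h_k,\,2^{-k}}\right)^{p_k}.$$

This is (2). All its nodes lie in $n^{-1}\mathbb Z^N$.

ii) *Stationary quasi-interpolation.* Let all $b_k$ equal one nonzero even $b\ge0$ that satisfies (5) and $\hat b\ge0$. Examples are the Gaussian, $\prod_i\operatorname{sech}^2x_i$, and the compactly supported $\phi*\phi$, with $\phi$ an even Gevrey bump. Keep the nodes of i), group them by the cosets of $m_k^{-1}\mathbb Z^N$, and take $w_y=1/\sum_lb(l)$. Every cycle is then the same rule, dilated and shifted.

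iii) *One neuron per cycle.* With $b$ as in ii) and scattered nodes, let each group be one node, and let $w_y=1/b(0)$.

**II) A single pass over $\mathbb R^N$.**

**Definition 5** *Let $b$ be even and satisfy (5), with $b(0)=1$ and $\hat b>0$. Assume that*

$$V(\xi):=-\xi\cdot\nabla\log\hat b(\xi)\ge0,\qquad V(\xi)\to\infty\ \text{ as }|\xi|\to\infty.$$

*Let $x_1,x_2,\dots\in\mathbb R^N$ be evenly spread: for every $W\ge1$, any $W$ consecutive sets $x_j+\mathbb Z^N$ are disjoint, and their union is $aW^{-1/N}$-separated and $W^{-1/N}/a$-dense. Put $J=n^N$, $j_0=\lceil J^{3/4}\rceil$ and*

$$m_j=\frac{j^{2/N}}n,\qquad L_jg=\sum_{y\in x_j+\mathbb Z^N}g(y)\,b(m_j(\cdot-y)),$$

$$U_i=(I-L_J)\cdots(I-L_{i+1}),\qquad U_J=I,\qquad\overline A_n=I-U_{j_0-1}.$$

The functions $e^{-\pi|x|^2}$ and $\prod_i\operatorname{sech}^2x_i$ qualify. So does $x_j=j\vartheta$, for a badly approximable $\vartheta$. Indeed, the unimodular lattices $\{(j/W,W^{1/N}(j\vartheta-l)):j\in\mathbb Z,\ l\in\mathbb Z^N\}$ then have no short vectors, and hence have bounded covering radii.

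The operator $\overline A_n$ uses at most $n^N$ nodes per unit cube. Each is visited once, and no weight is ever revised.

## 3 Preparatory Results

We shall use the inequality

$$\min\left(\delta,e^{\Lambda-\rho/\Lambda}\right)\le e\max\left(\delta,\sqrt\delta\right)e^{-\rho/\Lambda^2},\qquad\delta>0,\ \Lambda\ge2,\ \rho\ge0.\tag{8}$$

It follows by taking the geometric mean with weights $1-1/\Lambda$ and $1/\Lambda$.

**Notation 6** Through Lemma 10 we treat Definition 3, after dilating space by $n$. So $\Omega$ becomes $D=n\Omega$, $m_k=2^{-3k^2}$, and $1\le h_k\le2^{-k}n$ for $k\le\kappa$. When $k$ is fixed we drop it from $m,h,p,X,B$, and put $q=2^k$. A ball of radius $1/m$ contains at most $Cq^N$ nodes.

We identify $v\in\mathbb R^X$ with the measure $\sum v_y\delta_y$. Its Euclidean norm is $|v|$. Also $g_X$ is the vector of values of $g$ on $X$, and $\mathbf B=(B(y-z))_{y,z\in X}$. Let $\mathcal F_k$ be the space of $L_2$ functions with spectrum in $\{|\xi|\le am_k\}$.

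Fix an integer $\tau\ge0$, and set

$$g^*(x)=\max_{|\alpha|\le\tau}|\partial^\alpha g(x)|,\qquad[g]^2=\sum_{l\in\mathbb Z^N}\ \sup_{D\cap(l+[0,1]^N)}(g^*)^2.$$

By separation and Sobolev's inequality,

$$|g_X|\le C[g],\qquad[g]\le C\left\|(1+|\xi|)^{N+\tau}\hat g\right\|_2.\tag{9}$$

The positive constants $C,c$ may vary. They never depend on $n$ or $k$, and they depend on $s$ or $r$ only where this is indicated. We write $Q_k$, $\Lambda_k$, $\varepsilon_k$ for any bounds of the respective forms

$$C2^{Ck},\qquad C2^{Ck^2},\qquad C\exp(-c2^{ck}).$$

Note that $\Lambda_k^k\varepsilon_k$ is again of the form $\varepsilon_k$.

Majorizing a ball by a Gaussian, we get for any $\xi_0$

$$\int_{|\xi-\xi_0|\le m}|\hat v|^2\le Cm^N\sum_{y,z}|v_yv_z|e^{-\pi m^2|y-z|^2}\le Cm^Nq^N|v|^2.$$

Since $\hat B(\xi)=m^{-N}\hat b_k(\xi/m)$, summation over such balls gives

$$\int_{|\xi|\ge tm}(1+|\xi|)^{2N+2\tau}|\hat B|\,|\hat v|^2\le Cq^Ne^{-ct^a}|v|^2,\qquad t\ge0.\tag{10}$$

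In particular, $[B*v]\le\Lambda_k|v|$.

We need

**Lemma 7** *i) For $k\le\kappa$ we have $T_kg=g-B*v$, where $Mv=g_X$. The matrix $M$ satisfies $\|M\|+\|\mathbf B\|\le Q_k$ and, for all $v$,*

$$v\cdot(2M-\mathbf B)v\ge c|v|^2,\qquad v\cdot Mv\ge c|v|^2.\tag{11}$$

*ii) Let $k\le\kappa+1$ and $\theta_k=c_02^{-kN}m_k$, with $c_0$ a small constant. Suppose $g^*(x)\le e^{-\theta_k|x-z|}$ on $D$ for some $z\in\mathbb R^N$. Apply at most $2p_k$ sweeps $T_j$ with $j\le k$. Then the resulting $g^*(x)$, and the coefficient accumulated at any node $x$, are at most $\exp(\Lambda_k-|x-z|/\Lambda_k)$ in absolute value.*

**Proof.** i) The diagonal entries of $M$ are $1/w_y$. Further, $M_{yz}=B(y-z)$ if $z$ lies in an earlier group than $y$, and the other entries vanish. The norm bounds follow from row and column sums.

The matrix $M+M^T-\mathbf B$ equals $\operatorname{diag}(2/w_y)$ minus the block diagonal part of $\mathbf B$. By (7) it is at least $\operatorname{diag}(1/(2w_y))$, and $1/w_y\ge2a/3$. This is the first inequality in (11). The second follows because either $\mathbf B\ge0$ or $M$ is diagonal.

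ii) Consider stage $j$ and a node $y'$. Conjugation by $\operatorname{diag}(e^{2\theta_j|y-y'|})$ changes $M$ by a matrix whose absolute row and column sums are at most $C2^{jN}\theta_j/m_j=Cc_0$. For small $c_0$, the conjugated matrix has a bounded inverse by (11). Hence

$$|(M^{-1})_{yy'}|\le Ce^{-2\theta_j|y-y'|}.$$

Since $\theta_k\le\theta_j$, each sweep multiplies $\sup_Dg^*(x)e^{\theta_k|x-z|}$ by at most $\Lambda_k$, and its coefficients obey the same weighted bound. It remains to note that $\Lambda_k^{2p_k}$ is of the form $e^{\Lambda_k}$. ■

**Lemma 8** *i) For $k\le\kappa$ we have $R_kg=g-B*(Sg_X)$, where $\|S\|\le\Lambda_k$. Consequently $[R_kg]\le\Lambda_k[g]$.*

*ii) Let $k\le\kappa$ be large and $F\in\mathcal F_k$. Then $g=R_kF$, defined on $\mathbb R^N$ by i), satisfies*

$$\|g\|_2\le C\|F\|_2,\qquad h^{N/2}|g_X|\le Q_k\,p^{-1/4}\|F\|_2.$$

**Proof.** For bounded $k$, part i) is immediate from Lemma 7 i). So let $k$ be large. For $\mu=\gamma+v$, with $\gamma\in\mathcal F_k$ and $v\in\mathbb R^X$, put

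$$E(\mu)=\int\hat B\,|\hat\mu|^2,\qquad E^-(\mu)=\int\max(-\hat B,0)\,|\hat\mu|^2.$$

By (6) and (10),

$$-E(\mu)\le E^-(\mu)\le\varepsilon_k|v|^2.\tag{12}$$

If $Md=(B*\mu)_X$, then (11) gives

$$E(\mu-d)=E(\mu)-2d\cdot Md+d\cdot\mathbf Bd\le E(\mu)-c|d|^2.\tag{13}$$

i) Define $v^l$ by $Mv^l=(T_k^lg)_X$, and put $d^l=v^l-v^{l+1}$. Then $Md^l=\mathbf Bv^l$, so (13) applies with $\mu=v^l$. For $0\le i\le j\le p$ we obtain

$$c\sum_{l=i}^{j-1}|d^l|^2\le E(v^i)-E(v^j)\le Q_k|v^i|^2+2\varepsilon_k\Big(|v^i|^2+p\sum_{l=i}^{j-1}|d^l|^2\Big).$$

As $p\varepsilon_k\to0$, this yields

$$\sum_{l=i}^{j-1}|d^l|^2\le Q_k|v^i|^2.\tag{14}$$

Hence $|v^j|\le\Lambda_k|v^0|$ for $j\le p$. Since $|v^0|\le C|g_X|$ and $Sg_X=\sum_{l<p}v^l$, part i) follows.

ii) Now form the $v^l$ from $F$. By (6), $F=B*\gamma$ with $\gamma\in\mathcal F_k$ and

$$0\le E_0:=E(\gamma)\le Cm^N\|F\|_2^2.$$

We have $T_k^lF=B*\mu_l$, where $\mu_l=\gamma-\sum_{i<l}v^i$. From (13) and (12),

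$$c\sum_{l\le p}|v^l|^2\le E_0+\varepsilon_k(p+1)\sum_{l\le p}|v^l|^2,$$

and so $\sum_{l\le p}|v^l|^2\le CE_0$. Therefore

$$\|g\|_2^2\le Cm^{-N}\left(E(\mu_p)+2E^-(\mu_p)\right)\le Cm^{-N}E_0\le C\|F\|_2^2.$$

Choose $i\le p$ with $|v^i|^2\le CE_0/p$. By (14) and the Cauchy–Schwarz inequality,

$$|v^p|^2\le|v^i|^2+\sum_{l=i}^{p-1}|d^l|\left(|v^l|+|v^{l+1}|\right)\le Q_k\,p^{-1/2}E_0.$$

Finally, $g_X=Mv^p$ and $hm\le1$. ■

So a stage makes the error small at its nodes, although it may stay large outside $D$. The next lemma discards the outside part without spoiling the spectrum for the following stage.

**Lemma 9** *For each $s>0$ there is $k_0\ge1$ with the following property. If $k_0\le k\le\kappa$ and $F\in\mathcal F_k$, then some $F'\in\mathcal F_{k-1}$ satisfies*

$$\|F'\|_2\le4^{-sk}\|F\|_2,\qquad[R_kF-F']\le\varepsilon_k\|F\|_2.$$

**Proof.** Let $\|F\|_2=1$. Obtain $g$ from $R_kF$ by deleting the frequencies $|\xi|>\sqrt q\,m$. These come only from the term $B*(SF_X)$. By (9), (10) and Lemma 8,

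$$[R_kF-g]\le\varepsilon_k,\qquad\|g\|_2+[g]\le C,\qquad h^{N/2}|g_X|\le Q_k2^{-k^2/4}+\varepsilon_k.\tag{15}$$

Fix an integer $r>4s$. Let $D_t$ denote the $t$-neighbourhood of $D$, and let $x\in D_{2h}$. Recall that $\Omega$ satisfies an interior cone condition and that $h\le2^{-k}n$. So, given $\rho\ge1/a$, for large $k$ the set $D$ contains a ball $Z$ of radius $\rho h$ within distance $C\rho h$ of $x$.

A polynomial $P$ of degree less than $r$ satisfies $|\nabla P|\le C_r(\rho h)^{-1}\max_Z|P|$ on the doubled ball. For $\rho$ large enough in terms of $r$, it follows that $|P|\ge\frac12\max_Z|P|$ at some node of the doubled ball. Thus $|P(x)|$ is at most $C_r$ times the maximum of $|P|$ over these nodes. Applying this to the Taylor polynomial of $g$ at $x$, we get

$$|g(x)|\le C_r\max_{y\in X,\ |y-x|\le C_rh}|g(y)|+C_rh^r\sup_{|z-x|\le C_rh}|\nabla^rg(z)|.$$

Square and integrate, using Sobolev's inequality at scale $h$ for the last term. Since $h\sqrt q\,m=q^{-1/2}$, Plancherel's theorem and (15) give

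$$\|g\|_{L_2(D_{2h})}\le C_rh^{N/2}|g_X|+C_r\sum_{j=r}^{r+N}h^j\|\nabla^jg\|_2\le C_r2^{-rk/2}.\tag{16}$$

Let $\hat\psi$ be an even Gevrey bump of order $3/2$, supported in the unit ball, with $\hat\psi(0)=1$. Then $|\partial^\alpha\psi(x)|\le C_\alpha e^{-\sqrt{|x|}}$. Put

$$\zeta=\mathbf 1_{D_h}*\left((q/h)^N\psi(q\,\cdot/h)\right),\qquad F'=\zeta g.$$

We have $|\zeta|\le C$ everywhere, $(1-\zeta)^*\le\varepsilon_k$ on $D$, and $|\zeta|\le\varepsilon_k$ outside $D_{2h}$. For large $k$, both claimed inequalities now follow from (15) and (16).

The spectrum of $F'$ lies in $\{|\xi|\le(q^2+\sqrt q)m\}$, whereas $m_{k-1}=q^6m/8$. So $F'\in\mathcal F_{k-1}$ for large $k$. ■

We conclude that the later stages erase any single neuron.

**Lemma 10** *For $s>0$, $0\le k\le\kappa+1$, $x\in D$ and $y\in\mathbb R^N$,*

$$\left(\Pi_{k-1}B_k(\cdot-y)\right)^*(x)\le C_s2^{-sk^2}e^{-|x-y|/\Lambda_k}.$$

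**Proof.** Put $g=B_k(\cdot-y)$. The product $\Pi_{k-1}$ has at most $2p_k$ sweeps. By Lemma 7 ii) and (8), it suffices to show $[\Pi_{k-1}g]\le C_s2^{-sk^2}$ for every $s$. Take $k_0$ from Lemma 9. By Lemma 8 i) we may assume $k>k_0$.

Let $F_{k-1}$ be the orthogonal projection of $g$ on $\mathcal F_{k-1}$. By (5) and (9), $\|F_{k-1}\|_2\le\Lambda_k$ and $[g-F_{k-1}]\le\varepsilon_k$. Define $F_{j-1}=F_j'$ for $j=k-1,\dots,k_0$. Then

$$\|F_j\|_2\le\Lambda_k2^{-sk(k-1)+sj(j+1)},$$

$$\Pi_{k-1}g=\Pi_{k-1}(g-F_{k-1})+\sum_{j=k_0}^{k-1}\Pi_{j-1}(R_jF_j-F_{j-1})+\Pi_{k_0-1}F_{k_0-1}.$$

The operator $\Pi_{j-1}$ increases $[\,\cdot\,]$ by a factor of at most $\Lambda_j^j$, which is absorbed by $\varepsilon_j$. Therefore

$$[\Pi_{k-1}g]\le\varepsilon_k+\Lambda_k2^{-sk(k-1)}\Big(\sum_j\varepsilon_j2^{sj(j+1)}+C_s\Big).$$

The series converges. Since $s$ is arbitrary and $\Lambda_k$ does not depend on it, the claim follows. ■

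The single pass has the same property for a different reason. There the nodes remove the low frequencies, while the growth of the slopes drains the energy of the high ones. We return to the original scale.

**Lemma 11** *In Definition 5, let $n$ be large, $j_0-1\le i\le J$ and $t=J/i$. For all $s>0$, all $\alpha$ and all $x,y\in\mathbb R^N$,*

$$\left|\partial^\alpha U_i\,b(m_i(\cdot-y))(x)\right|\le C_{s,\alpha}\,n^{|\alpha|}t^{-s}(1+n|x-y|)^{-s}.$$

**Proof.** *Energy.* Put $\|g\|_{(m)}^2=\int|\hat g(\xi)|^2/\hat b(\xi/m)\,d\xi$. This decreases in $m$, because $V\ge0$. The corresponding inner product of $g$ with $b(m(\cdot-z))$ is $m^{-N}g(z)$.

Let $g_{i+1}=b(m_i(\cdot-y))$ and $g_{j+1}=(I-L_j)g_j$, and set

$$E_j=\|g_j\|_{(m_j)}^2,\qquad\delta_j=m_j^{-N}\sum_{z\in x_j+\mathbb Z^N}g_j(z)^2.$$

For large $n$ we have $\sum_l|b(m_jl)|\le3/2$, and so $\|g_{j+1}\|_{(m_j)}^2\le E_j-\delta_j/2$.

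Given $H>0$, choose $\rho$ such that $V(\xi)\ge H$ for $|\xi|\ge\rho$. For $|\xi|\ge\rho m_{j+1}$,

$$\frac{\hat b(\xi/m_{j+1})}{\hat b(\xi/m_j)}\ge\left(\frac{m_{j+1}}{m_j}\right)^H\ge1+\frac H{Nj}.$$

The remaining frequencies contribute at most $C_H\|g_{j+1}\|_2^2$ to $E_{j+1}$. Hence

$$E_j-E_{j+1}\ge\frac{\delta_j}2+\frac H{Nj}\left(E_{j+1}-C_H\|g_{j+1}\|_2^2\right)_+.\tag{17}$$

*Decay.* Let $K>i$, $q\ge1$ and $W=\lceil(qm_K)^N\rceil$. Then $W/K\le2q^NK/J$. Assume $J/K\ge3q^N$, so that $W\le K$ and $3K\le J$.

For $K<j\le2K$, consider the nodes of the cycles $j,\dots,j+W-1$. At such a node, $g_j$ equals the coefficient assigned to the node plus the values of the neurons from the earlier of these cycles. By separation, this linear map from coefficients to values has absolute row and column sums at most $C_q$. The nodes are also $h/a$-dense, where $h=W^{-1/N}\le1/(qm_K)$. Arguing as in (16) with $r=1$, and using (5), we get

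$$\|g_j\|_2^2\le C_q\sum_{l=j}^{j+W-1}\delta_l+Cq^{-2}E_j.$$

Sum (17) over $K\le j<2K$, and use $\sum_{l\ge K}\delta_l\le2E_K$ and the monotonicity of $E_j$. The result is

$$E_{2K}\le\left(\frac{2N}H+C_H\left(C_q\frac KJ+\frac C{q^2}\right)\right)E_K.$$

The factor is as small as we please if we choose first $H$, then $q$, and then $J/K$ large. We start from $E_{i+1}\le m_i^{-N}=t^2n^{-N}$ and double $K$ repeatedly. This gives $E_{J+1}\le C_st^{-2s}n^{-N}$ for every $s$. By the Cauchy–Schwarz inequality,

$$\|\partial^\alpha g_{J+1}\|_\infty\le C_{s,\alpha}n^{|\alpha|}t^{-s}.\tag{18}$$

*Localization.* Divide the cycles after $i$ into at most $Ct^2$ rounds, each of at most $\eta m_i^N$ consecutive cycles. Here $\eta$ is a small constant. The nodes of one round are $a\eta^{-1/N}/m_i$-separated, and their slopes lie in $[m_i,n]$. Put $\theta=am_i/2$. For small $\eta$ and any node $z$ of the round, (5) gives

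$$\sum_{z'\ne z}|b(m(z')(z-z'))|\,e^{\theta|z-z'|}\le\frac12,$$

where $m(z')$ is the slope used at $z'$.

Suppose the input of a round is bounded by $e^{-\theta|x-y|}$. By induction over its cycles, the coefficient at $z$ is bounded by $2e^{-\theta|z-y|}$. So each round multiplies the weighted norms $\max_{|\beta|\le|\alpha|}\sup_x n^{-|\beta|}|\partial^\beta g(x)|e^{\theta|x-y|}$ by at most a constant. Since $m_i\ge n/t^2$,

$$|\partial^\alpha g_{J+1}(x)|\le n^{|\alpha|}\exp\left(C_\alpha t^2-cn|x-y|/t^2\right).$$

Combining this with (18) through (8), we obtain the bound $C_{s,\alpha}n^{|\alpha|}t^{-s}\exp(-c_\alpha n|x-y|/t^4)$ for every $s$. This implies the claim. ■

We make

**Remark 12** Let $b$ satisfy (5) and $\hat b(0)\ge a$. Every polynomial $P$ can be written as

$$P=\int b(m(\cdot-y))\widetilde P(y)\,dy,\qquad\widetilde P=m^N\sum_\beta e_\beta m^{-|\beta|}\partial^\beta P,\qquad|e_\beta|\le C_\beta.$$

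Indeed, on polynomials of bounded degree, convolution with $b$ is $\hat b(0)I$ plus a nilpotent differential operator with bounded coefficients.

## 4 Main Results

We present

**Theorem 13** *Under Assumption 2, the operators $A_n$ of Definition 3 are of infinite order on $\Omega$. In particular, this holds for the logistic and hyperbolic tangent iterates (2) on a box.*

**Proof.** We use Notation 6, with $\tau=|\alpha|$. By telescoping,

$$A_nf=\sum_{k=0}^\kappa\Pi_{k-1}(I-R_k)f=\sum_{k=0}^\kappa\sum_{y\in X_k}f(y)\varphi_{k,y},\qquad\varphi_{k,y}=\sum_{z\in X_k}S_{zy}\,\Pi_{k-1}B_k(\cdot-z).$$

Lemma 8 gives $|S_{zy}|\le\Lambda_k$. Apply Lemma 7 ii) to a smooth bump that equals $1$ at $y$ and vanishes at the other nodes. With (8), this improves the bound to $|S_{zy}|\le\Lambda_ke^{-|z-y|/\Lambda_k}$. By Lemma 10,

$$\varphi_{k,y}^*(x)\le C_{s'}\Lambda_k2^{-s'k^2}e^{-|x-y|/\Lambda_k}$$

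for every $s'$. The nodes of each stage are $a$-separated. So, for $s'$ large in terms of $s$,

$$\sum_k\sum_{y\in X_k}\varphi_{k,y}^*(x)(1+|x-y|)^s\le C_s\sum_k2^{-s'k^2}\Lambda_k^{s+N+1}\le C_s.$$

In the original scale this is (3).

For (4), apply Remark 12 to $B_k$ with $k=\kappa+1$. The dilation does not increase $\|P\|_x$, so

$$|\widetilde P(y)|\le C_r\Lambda_k^r(1+|x-y|)^r\|P\|_x.$$

The operator $A_n$ involves finitely many point values, so it commutes with the integral. Lemma 10 gives

$$(P-A_nP)^*(x)=(\Pi_\kappa P)^*(x)\le C_{r,s'}2^{-s'(\kappa+1)^2}\|P\|_x$$

for every $s'$. As $2^{3(\kappa+1)^2}>n$, inequality (4) follows. ■

Our second main result is

**Theorem 14** *The single pass operators $\overline A_n$ of Definition 5 are of infinite order on $\mathbb R^N$.*

**Proof.** Exponential decay justifies the interchanges below. We have

$$\overline A_nf=\sum_{i=j_0}^JU_iL_if=\sum_{i=j_0}^J\ \sum_{y\in x_i+\mathbb Z^N}f(y)\,U_i\,b(m_i(\cdot-y)).$$

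All these nodes are distinct and $a/n$-separated, so Lemma 11 gives (3).

Next, $P-\overline A_nP=U_{j_0-1}P$. Use Remark 12 with $m=m_{j_0-1}$, for which

$$|\widetilde P(y)|\le C_rn^N(1+|x-y|)^r\|P\|_x.$$

Lemma 11 applies with $t\ge n^{N/4}$ and gives (4). ■

From here on, $|g|_r=\max_{|\alpha|=r}\|\partial^\alpha g\|_\infty$ and $\|g\|_{r,\infty}=\|g\|_\infty+|g|_r$, with norms taken over $\Omega$.

**Theorem 15** *Let $A_n$ be the operators of Theorem 13 or Theorem 14. Let $f$ be bounded and continuous on $\Omega$, and let $r\in\mathbb N$, $s>0$.*

*i) If $|f(y)-P(y)|\le H|y-x|^s$ for all $y\in\Omega$, with $\deg P\le r$, then*

$$|A_nf(x)-f(x)|\le C_{r,s}\left(H+\|P\|_x\right)n^{-s}.$$

*ii) If $g\in W_\infty^r(\Omega)$ and $|\alpha|<r$, then*

$$\|\partial^\alpha(A_ng-g)\|_\infty\le C_rn^{|\alpha|-r}\|g\|_{r,\infty}.$$

*iii) With $\overline\omega(n)=\omega_r(f,1/n)+n^{-r}\|f\|_\infty$,*

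$$\|A_nf-f\|_\infty+n^{-r-1}|A_nf|_{r+1}\le C_r\,\overline\omega(n).\tag{19}$$

**Proof.** For i), apply (3) to $f-P$ and (4) to $P$.

By Stein's theorem [22, Chapter VI], $g$ extends to $W_\infty^r(\mathbb R^N)$ with comparable norm. So its Taylor polynomial $P$ of degree $r-1$ at $x$ satisfies $\|P\|_x\le C_r\|g\|_{r,\infty}$ and $|g(y)-P(y)|\le C_r\|g\|_{r,\infty}|y-x|^r$. By (3) and (4),

$$|\partial^\alpha(A_ng-P)(x)|\le C_{r,\alpha}n^{|\alpha|-r}\|g\|_{r,\infty}\quad\text{for all }\alpha.\tag{20}$$

This contains ii).

By the theorem of Johnen and Scherer [16], some $g\in W_\infty^r(\Omega)$ satisfies

$$\|f-g\|_\infty+n^{-r}|g|_r\le C_r\,\omega_r(f,1/n).$$

Apply (3) to $f-g$ and (20) to $g$, with $|\alpha|=0$ and $|\alpha|=r+1$. This proves iii). ■

On a bounded domain, no method based on $O(n^N)$ point values beats $n^{-r}$ on the unit ball of $W_\infty^r$, as a bump placed between the nodes shows. For our operators the rate also determines the smoothness of each individual function.

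**Theorem 16** *In the setting of Theorem 15, let $0<s<r$. Then*

$$\|A_nf-f\|_\infty=O(n^{-s})\quad\Longleftrightarrow\quad\omega_r(f,\delta)=O(\delta^s).$$

**Proof.** One direction is (19). For the other, let $n_j=2^jn_0$ and $g_j=A_{n_{j+1}}f-A_{n_j}f$. Taylor's formula on interior cones gives the usual inequality

$$|g|_r\le C\left(\delta|g|_{r+1}+\delta^{-r}\|g\|_\infty\right),\qquad0<\delta\le1.$$

With $\delta=\eta/n_j$ and $0<\eta\le1$, it follows from (19) that

$$|g_j|_r\le n_j^r\left(C\eta\,\overline\omega(n_j)+C_{f,\eta}n_j^{-s}\right).$$

Also,

$$\omega_r(f,1/n_j)\le2^r\|f-A_{n_j}f\|_\infty+Cn_j^{-r}\Big(|A_{n_0}f|_r+\sum_{i<j}|g_i|_r\Big).$$

So the numbers $z_j=n_j^s\,\overline\omega(n_j)$ satisfy

$$z_j\le C_{f,\eta}+C\eta\sum_{i<j}2^{-(j-i)(r-s)}z_i.$$

For small $\eta$ they are bounded, by induction. The monotonicity of $\omega_r$ completes the proof. ■

We now obtain the fractional rates sought in [4], [5], with no derivative required to vanish.

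**Corollary 17** *Let $\Omega$ be a compact interval, let $A_n$ be given by (2), and let $s>0$, $s\notin\mathbb N$, $f\in AC^{\lceil s\rceil}(\Omega)$. Suppose the Caputo derivatives $D_{*x}^sf$ and $D_{x-}^sf$ are bounded by $H$ to the right and to the left of $x\in\Omega$, respectively. Then*

$$|A_nf(x)-f(x)|\le C_s\Big(H+\max_{j<s}|f^{(j)}(x)|\Big)n^{-s}.$$

**Proof.** Let $P$ be the Taylor polynomial of $f$ at $x$ of degree $\lceil s\rceil-1$. The Caputo–Taylor formulas [5, Theorems 7 and 8] give $|f(y)-P(y)|\le H|y-x|^s/\Gamma(s+1)$. Apply Theorem 15 i). ■

Finally, we show that the sign condition in Example 4 ii) cannot be omitted from Theorem 13.

**Proposition 18** *Let $b$ be even and satisfy (5), with $\hat b$ negative somewhere. On a box $\Omega$, run the scheme of Definition 3 with $b_k=b$, the single group $X_k=h_k\mathbb Z^N\cap\Omega$, and $w_y=\theta2^{-kN}$. Let $\theta>0$ be so small that every cycle has norm at most $1/2$ on $C(\Omega)$. Then $\sup_n\|A_nf\|_\infty=\infty$ for some $f\in C(\Omega)$.*

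**Proof.** Choose $\phi\in C_c^\infty(\mathbb R^N)$ with $\int\hat b\,|\hat\phi|^2<0$, and an interior point $x_0$ of $\Omega$. Let $n=\kappa2^{3\kappa^2}$, so that $m_\kappa=\kappa$.

The Rayleigh quotient of the matrix $\theta2^{-\kappa N}(B_\kappa(y-z))_{y,z\in X_\kappa}$ at the vector $\phi(\kappa(y-x_0))$ is a ratio of Riemann sums. It tends to a negative limit as $\kappa\to\infty$. So for large $\kappa$ this matrix has an eigenvalue at most $-c$.

Extend an eigenvector to a continuous $f$ with the same maximum norm. Then $\|R_\kappa f\|_\infty\ge(1+c)^{p_\kappa}\|f\|_\infty$. At most $2p_{\kappa-1}$ cycles remain, and each keeps at least half of the norm. Hence

$$\|I-A_n\|\ge(1+c)^{p_\kappa}4^{-p_{\kappa-1}}\to\infty.$$

The uniform boundedness principle gives the claim. ■

**Remark 19** Proposition 18 applies to $b=\Phi_1$, whose Fourier transform changes sign. This is why the activation is flattened in the early stages of (2). We make no claim for schedules that use only the operators $G_{\nu,1}$, or for a single pass on a bounded domain. Our schedules were chosen to make the proofs short, and we have not estimated the constants.
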